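\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{observation}[thm]{Observation}
\newcommand{\W}{\mathbf{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Near Optimal Max-Min Partitions using Score Based Compatibilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dividing $n$ users into groups of size $k$ so that the least happy group is as happy as possible, when the compatibility of two users is the product of their scores. Rajkumar, Mukherjee and Tulabandhula proved that a greedy algorithm gives every group at least half of the optimal minimum total score, and later work on fair division reached $\frac23$. We give a deterministic $(1-\eps)$ approximation for every group size, running in time $2^{O((1/\eps)\log\min(k,1/\eps))}+O(n\log n)$. Under the Exponential Time Hypothesis, an exponent of $(1/\eps)^{1-o(1)}$ is necessary already for groups of three. The scheme extends to users described by any fixed number of features. We also determine the worst case ratio of the greedy algorithm: it is exactly $1-1/e$.
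\end{abstract}

\section{Introduction}
Study groups, project teams and shared rides have a fixed number of places, and whoever fills them is often judged by the group that fares worst. Rajkumar, Mukherjee and Tulabandhula \cite{RMT} model this by the \emph{minimum of averages} (MoA) objective. The happiness of a group is the average compatibility of its members, and the smallest happiness is to be maximized. In their score based model, user $j$ has a score $s_j\ge0$, and users $i$ and $j$ have compatibility $s_is_j$. Happiness is then proportional to the square of the total score of the group, which we call its \emph{load}.

Of the four objectives in \cite{RMT}, only MoA remains NP-hard under scores. The main approximation theorem there says that a greedy algorithm attains $\frac12$ of the optimal minimum load. This leaves open how good that algorithm really is, and how close to the optimum any efficient algorithm can come. The case of several features per user is also left open in \cite{RMT}.

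The difficulty lies in the group size. Without it, small scores can be put aside and used at the end to top up the poorest groups. With it, a small score occupies a place just as a large one does, so an algorithm has to control the load and the number of members together.

\begin{center}\textbf{Our Contributions}\end{center}
\begin{itemize}
\item Our main result is a $(1-\eps)$ approximation for score based MoA in time
\[
2^{O((1/\eps)\log\kappa)}+O(n\log n),\qquad \kappa=\min(k,1/\eps)
\]
(Theorem \ref{thm:main}). To our knowledge, no approximation scheme was known when $k$ is part of the input.
\item The same theorem covers nonnegative compatibilities that are inner products of feature vectors in $\mathbb R^r$, for any fixed $r$. The exponent becomes $O(\eps^{-r}\log\kappa)$.
\item We prove that the greedy algorithm attains $1-1/e$ of the optimal minimum load, and that no larger constant is valid (Theorems \ref{thm:greedy} and \ref{thm:tight}).
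\item We show that for scores the exponent of our scheme is optimal up to a factor $(1/\eps)^{o(1)}$ under the Exponential Time Hypothesis (ETH), even for $k=3$ (Theorem \ref{thm:hard}).
\end{itemize}
Table \ref{tab:summary} compares these results with earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Greedy, scores}&\textbf{Best ratio, scores}&\textbf{Best ratio, $r$ features}\\\hline
\textbf{Earlier}&$\ge 1/2$ \cite{RMT}&$2/3$ \cite{HH}&---\\\hline
\textbf{This paper}&exactly $1-1/e$&$1-\eps$&$1-\eps$\\\hline
\end{tabular}
\caption{Guarantees for the minimum load, valid for all sizes and numbers of groups. Squaring a ratio gives the guarantee for happiness.}
\label{tab:summary}
\end{table}

\section{Related Work}
Score based MoA is known in scheduling as max-min $k$-partitioning. For $m$ groups, He et al.\ \cite{He} obtained the ratio $\max(2/k,1/m)$, and Chen, He and Lin \cite{CHL} analyzed the greedy rule for $k=3$. The optimal minimum load is also the maximin share of an agent whose bundles may hold at most $k$ goods. The algorithm of Hummel and Hetland \cite{HH} therefore gives the ratio $\frac23$; see also Kinoshita and Igarashi \cite{KI} for lower quotas. Hummel and Hetland remark that they know of no approximation scheme for the maximin share under cardinality constraints. Theorem \ref{thm:main} supplies one for a single category of goods.

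Approximation schemes are known for several neighboring problems. They include maximizing the minimum load without a size restriction \cite{Woe,AAWY} and minimizing the \emph{maximum} load with size restrictions \cite{CJLZ}. Li and Li \cite{LL} give one for a max-min variant with constant $k$, in which a group takes one item from each of $k$ given sets.

Our scheme builds on work on makespan minimization without size restrictions. Berndt et al.\ \cite{BDJR} merge rounded jobs of equal parity without error, and solve the resulting integer program by the method of Jansen and Rohwedder \cite{JR}. Jansen \cite{Jan} also combines the unmerged jobs from small to large, with rounding, and obtains time $2^{O((1/\eps)\log(1/\eps))}+O(n)$. We use all three ideas. Those merges do not record how many jobs they have combined, and recording this number directly would multiply the number of constraints. Our addition is to pad each large item with small ones, so that only a constant number of counts can occur at each scale. The preliminary gluing of small items is a standard device \cite{AAWY,BOVZ}.

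On the hardness side, Chen, Jansen and Zhang \cite{CJZ} ruled out the exponent $(1/\eps)^{1-\gamma}$ for makespan under ETH, for every $\gamma>0$. Theorem \ref{thm:hard} is a counterpart for groups of three. Its proof combines the reductions to partition problems in \cite{GJ} with the sum of squares argument of Behrend \cite{Beh} and the routing of Bene\v{s} \cite{Ben}.

\section{Preliminaries}
There are $n=mk$ items, with $k\ge2$. A \emph{$k$-partition} divides them into $m$ groups of $k$ items each. Item $j$ has a given feature vector $v_j\in\mathbb R^r$, and the compatibilities $W_{ij}=\langle v_i,v_j\rangle$ are assumed nonnegative. The \emph{score based} case is $r=1$ with $v_j=s_j\ge0$. For a set $S$ of items let
\[
v(S)=\sum_{j\in S}v_j,\qquad \ell(S)=\|v(S)\|_2,\qquad a(S)=\sum_{j\in S}\|v_j\|_1 .
\]
We call $\ell(S)$ the \emph{load} and $a(S)$ the \emph{mass} of $S$. As in \cite{RMT}, the happiness of a group is $H(S|\W)=k^{-2}\sum_{i,j\in S}W_{ij}$, which equals $\ell(S)^2/k^2$.

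\medskip\noindent
\textbf{Problem Definition:} \emph{Find a $k-$partition $S_1,\dots,S_m$ that maximizes $\min_i H(S_i|\W)$, or equivalently $\min_i\ell(S_i)$.}
\medskip

We write $\OPT$ for the optimal minimum load. An $\alpha$ approximation has minimum load at least $\alpha\,\OPT$, and hence at least $\alpha^2$ times the optimal MoA value. Running times count arithmetic operations, including comparisons and floors. Logarithms are binary, and constants in $O(\cdot)$ may depend on $r$.

\begin{observation}\label{obs:load}
The load of a set cannot fall when an item is added, and cannot rise when a vector is multiplied by a number in $[0,1]$. Moreover, $a(S)/r\le\ell(S)\le a(S)$.
\end{observation}
\begin{proof}
The first sentence holds because $\ell(S)^2$ is the sum of the nonnegative terms $W_{ij}$. The upper bound is the triangle inequality. For the lower bound, write $v_j=\lambda_je_j$ with $\lambda_j\ge0$ and $\|e_j\|_2=1$, and let $M=\sum_{j\in S}\lambda_je_je_j^{\top}$. Since $0\le\langle e_i,e_j\rangle\le1$ whenever $\lambda_i\lambda_j>0$,
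\[
\ell(S)^2\ge\sum_{i,j\in S}\lambda_i\lambda_j\langle e_i,e_j\rangle^2=\operatorname{tr}(M^2)\ge\frac{(\operatorname{tr}M)^2}{r}\ge\frac{a(S)^2}{r^2}.\qedhere
\]
\end{proof}

Algorithm \textsc{Greedy} takes the items in non-increasing order of score and puts each into a least loaded group among those with fewer than $k$ items. Ties are broken arbitrarily. The same rule without the limit $k$ is called LPT. We use the theorem of Deuermeyer, Friesen and Langston \cite{DFL}: \emph{the minimum load produced by LPT is at least $\frac34$ of the minimum load of any division of the same items into $m$ sets.}

\section{Score Based Compatibility Matrices}
We first bound how fast an approximation scheme can be, and then find the ratio of \textsc{Greedy}.

\subsection{Hardness for $k=3$}
\begin{thm}\textbf{(Hardness of Approximation Schemes)}\label{thm:hard}
There is a constant $c$ such that, with $f(x)=x\,2^{-c\sqrt{\log x}}$, the following holds. Unless ETH fails, no algorithm finds a $(1-\eps)$ approximation for score based instances with $k=3$ in time $2^{O(f(1/\eps))}n^{O(1)}$.
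\end{thm}
\begin{proof}
By ETH and the sparsification lemma \cite{IPZ}, \textsc{3-Sat} with $N$ variables, each occurring a bounded number of times, cannot be solved in time $2^{o(N)}$. Take a $0/1$ unknown for each literal and impose $x+\bar x=1$. Following Schaefer \cite{Sch}, replace a clause $x\vee y\vee z$ by
\[
\bar x+b_1+b_2=1,\qquad b_2+y+b_3=1,\qquad b_3+b_4+\bar z=1,
\]
with fresh $0/1$ unknowns $b_1,\dots,b_4$. These equations are solvable exactly when the clause holds.

\textbf{A labelling problem.} We build a graph in which each vertex $u$ owns a multiset of $\deg(u)$ integer labels and each edge has a target. A \emph{solution} distributes the labels of each vertex over its edges, one per edge, so that the two labels on every edge add up to its target.

A \emph{wire} of gap $\Delta$ is a path with at least one inner vertex. Inner vertices own $\{0,\Delta\}$, and edges between them have target $\Delta$. Each end has a \emph{range} of the form $\{\alpha,\alpha+\Delta\}$, and the edge at that end has target $\alpha+\Delta$. Following the path shows that a wire can be labelled exactly when one end supplies the high value of its range and the other end the low value.

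For each equation $E$ create vertices $E^1$ and $E^2$, owning $1,0,\dots,0$ and $0,1,\dots,1$ respectively, with one label per unknown of $E$. For an unknown $x$ occurring in $D$ equations create $x^1$ and $x^2$, each owning $0,1,\dots,D$. If $E$ is the $h$th equation containing $x$, join $x^i$ to $E^i$ by a wire with ranges $\{h-1,h\}$ and $\{0,1\}$, for $i=1,2$. Join $x^1$ to $x^2$ by a wire with both ranges $\{0,D\}$.

The ranges at $x^i$ form a cycle on its labels, so $x^i$ is either high on all its equation wires or low on all of them. The last wire forces $x^1$ and $x^2$ to choose differently. Read $x=1$ when $x^1$ is low on its equation wires. Then each of $E^1$ and $E^2$ demands that exactly one unknown of $E$ be $1$. Thus a solution exists if and only if the formula is satisfiable, whatever the lengths of the wires.

\textbf{A grid embedding.} Let $N'=\Theta(N)$ be the number of vertices $x^i$ and $E^i$, and set $t=\lceil\sqrt{\log N'}\rceil$ and $R=2^t$. Place these vertices at distinct points of $[R]^t$. Their degrees are bounded, so the wires split into $O(1)$ matchings, and each matching extends to a permutation of $[R]^t$.

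Any such permutation is a product of $2t-1$ permutations, each moving points parallel to one axis. To see this, consider the lines parallel to the first axis, and join the line of each point to the line of its image. This bipartite multigraph is $R$-regular, so it has a proper edge coloring with $R$ colors. Move each point along its line to the slice named by its color, route within the slices by induction, and finish along the lines.

Lay each wire along its route in unit steps, with an inner vertex at every point visited, including the first and the last. In each phase a line carries at most $R$ routes. We obtain positions $p(u)\in[R]^t$ such that every edge has length $0$ or $1$, and every point holds at most $Q=O(tR)$ vertices. Choose colors $\chi(u)\in[2Q]$ that are distinct at each point, with $\chi(u)$ of the same parity as the coordinate sum of $p(u)$.

\textbf{The items.} For each vertex $u$ and each of its labels $\lambda$, and for each edge $uw$ with target $\tau$, create the vectors
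\[
\bigl(1,p(u),\chi(u),\chi(u)^2,\lambda\bigr)\quad\text{and}\quad
-\bigl(2,\ p(u)+p(w),\ \chi(u)+\chi(w),\ \chi(u)^2+\chi(w)^2,\ \tau\bigr).
\]
A solution gives a partition of these vectors into triples with sum zero. Conversely, take such a partition. Each triple consists of the vector of an edge $uw$ and vectors of two vertices $u',w'$, where $p(u')+p(w')=p(u)+p(w)$ and $\{\chi(u'),\chi(w')\}=\{\chi(u),\chi(w)\}$. The differences $p(u')-p(w')$ and $p(u)-p(w)$ agree modulo $2$, and the latter has length at most $1$. The parallelogram law therefore gives
\[
\|p(u')\|_2^2+\|p(w')\|_2^2\ \ge\ \|p(u)\|_2^2+\|p(w)\|_2^2,
\]
with equality only if $\{p(u'),p(w')\}=\{p(u),p(w)\}$. Summed over all edges, both sides equal $\sum_u\deg(u)\|p(u)\|_2^2$, so equality always holds. If the two positions differ, parity decides which color belongs to which. Hence $\{u',w'\}=\{u,w\}$, and the last coordinates give a solution.

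Finally, encode the vectors linearly as integers in a mixed radix. Let each radix exceed the absolute value of that coordinate in any sum of three vectors. Three codes then add up to zero exactly when the vectors do. All codes have absolute value at most
\[
U=(7R)^t\cdot O(Q^3)=N\,2^{O(\sqrt{\log N})},
\]
the product of the radices. Add $U$ to each code to obtain the scores, and let $\eps=1/(4U)$.

A $3$-partition with all loads equal to $3U$ exists if and only if the formula is satisfiable. When it exists, integrality forces a $(1-\eps)$ approximation to be such a partition. For large enough $c$ we have $f(4U)=o(N)$, which proves the theorem.
\end{proof}

\subsection{The Exact Ratio of the Greedy Algorithm}
Normalize $\OPT$ to $1$. The idea is that, in an amortized sense, each item received by the worst group closes a $1/k$ fraction of the gap between its load and $1$.

\begin{thm}\textbf{(Greedy is a $1-1/e$ Approximation)}\label{thm:greedy}
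For score based compatibilities, every group formed by \textsc{Greedy} has load at least $(1-1/e)\OPT$.
\end{thm}
\begin{proof}
We may assume $\OPT=1$. Let $G$ be a group of smallest final load, and let $g_1\ge\dots\ge g_k$ be its scores in order of arrival. Put
\[
u_0=0,\qquad u_i=g_1+\dots+g_i,\qquad M_i=\max_{1\le j\le i}(u_j+g_j).
\]
A full group has load at least $u_k$. So, as long as $G$ is not full, every item goes to a group that is least loaded among \emph{all} groups, and the run is a run of LPT.

\begin{claim}\label{cl:ineq}
\textup{(a)} $kg_1\ge1$.\quad \textup{(b)} $\frac43u_{i-1}+(k-1)g_i\ge1$ for $2\le i\le k$.\\
\textup{(c)} $M_i+(k-2)g_i\ge1$ for $1\le i\le k$.
\end{claim}
\begin{proof}
While $G$ is empty, items go to groups of load zero. So at most $m-1$ items of positive score precede $g_1$. Some optimal group avoids them, which gives (a). In particular $g_1>0$, and every item before $g_1$ went to an empty group. For $i=1$, (c) is (a).

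Fix $i\ge2$ and consider the moment just before $g_i$ is placed. Let $P$ be the set of items placed so far. The minimum load is $u_{i-1}>0$. By \cite{DFL}, some optimal group $S$ has $\ell(S\cap P)\le\frac43u_{i-1}$. If $S$ meets $P$, it has at most $k-1$ further items, each of score at most $g_i$. If not, then $1\le kg_i\le u_{i-1}+(k-1)g_i$. This proves (b).

For (c), suppose that $q<m$ groups other than $G$ currently hold a single item. Each of the other $m-q$ current groups $F$ satisfies
\[
\sum_{j\in F}(s_j-g_i)\le M_i-2g_i .
\]
Indeed, for $F=G$ the left side is at most $u_{i-1}=u_i+g_i-2g_i$. Any other $F$ has at least two items, and its last item arrived when $G$ held $h$ items, for some $1\le h<i$. That item has score at most $g_h$, and $F$ had load at most $u_h$ before receiving it. So $\ell(F)\le M_i$.

At least $m-q$ optimal groups $S$ avoid the $q$ single items, and each has $\sum_{j\in S\cap P}(s_j-g_i)\ge1-kg_i$. All terms $s_j-g_i$ with $j\in P$ are nonnegative. Hence $(m-q)(1-kg_i)\le(m-q)(M_i-2g_i)$, which is (c).
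\end{proof}

Write $d_i=1-u_i$, and suppose for contradiction that $d_k>1/e$. Then every $d_i$ exceeds $1/e$.

\textbf{Case 1:} $g_1>1/e$. The numbers $y_i=1-\frac43u_i$ are positive, and (b) gives
\[
y_i\le\Bigl(1-\frac4{3(k-1)}\Bigr)y_{i-1}\le e^{-4/(3(k-1))}\,y_{i-1}\qquad(2\le i\le k).
\]
Thus $y_k\le e^{-4/3}(1-\frac4{3e})<0.14$. This means $u_k>0.645>1-1/e$, a contradiction.

\textbf{Case 2:} $g_1\le1/e$. Then $k\ge3$ by (a). Cut $1,\dots,k$ into \emph{runs} by starting a new run at each $j$ with $u_j+g_j=M_j$. We show that every run $j,\dots,j+t$ satisfies
\begin{equation}\label{eq:run}
d_{j+t}\le e^{-(t+1)/k}\,d_{j-1}.
\end{equation}
Multiplying over the runs then gives the contradiction $d_k\le1/e$.

Let $\rho=d_{j-1}$ and $g_j=\gamma\rho$. Throughout the run $1-M_i=\rho(1-2\gamma)$, so by (c) every score in the run is at least $\rho(1-2\gamma)/(k-2)$. Consequently
\[
\frac{d_{j+t}}{\rho}\le\phi(\gamma):=1-\gamma-\frac{t(1-2\gamma)}{k-2}.
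\]
Also, $u_{j+t}+g_{j+t}\le u_j+g_j$ says that $g_j\ge(g_{j+1}+\dots+g_{j+t})+g_{j+t}$. Hence $\gamma\ge(t+1)(1-2\gamma)/(k-2)$, that is, $\gamma\ge(t+1)/(k+2t)$.

If $2t\le k-2$, then $\phi$ is non-increasing. Since $1+2x\ge e^x$ on $[0,1]$,
\[
\phi(\gamma)\le\phi\Bigl(\frac{t+1}{k+2t}\Bigr)=\frac{1-1/k}{1+2t/k}\le e^{-(t+1)/k}.
\]

Now let $2t>k-2$ and put $x=(t+1)/k$. Then $\frac12<x\le1$ and $x\le t/(k-2)$. We have $d_{j+t}\le\rho/2$: this is immediate if $\gamma\ge\frac12$, and otherwise $\phi(\gamma)\le\frac12$. So $\rho>2/e$. Next, $\gamma\le1/e$. For $j=1$ this is the assumption of Case 2. For $j\ge2$ we have $g_j\le u_{j-1}=1-\rho$, so $\gamma\le1/\rho-1<e/2-1<1/e$. Therefore
\[
\phi(\gamma)\le1-\gamma-x(1-2\gamma)\le1-x+\frac{2x-1}{e}\le\frac{2-x}{e}\le e^{-x}.
\]
The third inequality uses $e<3$, and the last is the tangent bound at $x=1$. This proves \eqref{eq:run}.
\end{proof}

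\begin{thm}\textbf{(The Ratio $1-1/e$ is Tight)}\label{thm:tight}
For every $k\ge3$ there is a score based instance with $\OPT\ge1-2/k$ on which \textsc{Greedy}, however ties are broken, forms a group of load $1-(1-1/k)^k$.
\end{thm}
\begin{proof}
Let $q=1-1/k$, $u_i=1-q^i$ and $g_i=u_i-u_{i-1}=q^{i-1}/k$. For $i=1,\dots,k-1$ create $k^{i-1}$ \emph{heads} of score $u_i$, and $n_i=1+k+\dots+k^{i-1}$ items of score $g_{i+1}$. Let $m=n_{k-1}$, the number of heads. This makes at most $mk$ items. Add items of score $g_k$ until there are exactly $mk$.

\textsc{Greedy} first gives each group one head. By induction on $i$, when it reaches the score $g_{i+1}$, the $n_i$ groups with head at most $u_i$ have load $u_i$ and at most $i$ items. All other groups have load at least $u_{i+1}$. So the next $n_i$ items go one to each of the former groups. After the step $i=k-1$, the group with head $u_1$ is full and has load $u_k$.

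For a better partition, give each head $u_i$ with $i\le k-2$ exactly $k-1$ items of score $g_{i+2}$. There are enough, as $n_{i+1}\ge k^i$. The resulting load is $1-q^i+q^{i+2}\ge1-2/k$. Complete the groups of the heads $u_{k-1}$ with the remaining items. Their loads are at least $u_{k-1}+(k-1)g_k\ge1-1/k$.
\end{proof}

\section{Approximation Scheme and Guarantees}
We now prove the main result. A reader interested only in scores may take $r=1$, where mass and load coincide.

\begin{thm}\textbf{(Approximation Scheme for MoA)}\label{thm:main}
Fix $r\ge1$. For every $k\ge2$ and $0<\eps\le\frac12$, the deterministic algorithm \textsc{BlockPartition} returns a $k$-partition whose MoA value is at least $1-\eps$ times the optimum. With $\kappa=\min(k,1/\eps)$, its running time is
\[
2^{O(\eps^{-r}\log\kappa)}+O(n\log n).
\]
\end{thm}

Algorithm \ref{alg} lists the steps, which are defined below. Throughout, $\delta=1/\lceil C/\eps\rceil$ for a large constant $C$ depending only on $r$.

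\begin{algorithm}[ht]
\caption{\textsc{BlockPartition}}\label{alg}
\begin{algorithmic}[1]
\STATE Run \textsc{Greedy} on the masses and use its value to normalize the vectors.
\STATE Glue items into packs, replacing the group size $k$ by $K$ (Lemma \ref{lem:glue}).
\STATE Find the largest candidate $\theta$ for which $\mathrm{IP}(\theta)$ is feasible, and a solution (Lemma \ref{lem:ip}).
\STATE Carry out the rules selected by this solution to obtain $m$ complete chains.
\STATE Open the packs, remove the dummies, and fill each group to $k$ items with unused items.
\end{algorithmic}
\end{algorithm}

\subsection{Reducing the Group Size}
Let $A$ be the minimum load found by \textsc{Greedy} on the scores $\|v_j\|_1$. Observation \ref{obs:load} and Theorem \ref{thm:greedy} give $A/r\le\OPT\le2A$. If $A=0$, every partition is optimal. Otherwise scale all vectors so that $A=1/(4r)$. Then
\begin{equation}\label{eq:norm}
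\frac1{4r^2}\le\OPT\le\frac1{2r}.
\end{equation}
Shorten every vector of mass above $\frac12$ to mass $\frac12$. No load rises, and a set containing such an item still has load at least $1/(2r)$. So $\OPT$ is unchanged, and it suffices to solve the new instance. In each optimal group choose an inclusion-minimal subset of load at least $\OPT$, and call it a \emph{core}. Removing one item leaves load below $\OPT$, so a core has mass at most $r\,\OPT+\frac12\le1$.

We use the following rounding twice, with different units.

\begin{defn}\textbf{(Rounding with Unit $\mu$)}
Let $\Lambda_i=(\delta\mu2^i\,\mathbb Z)^r$. The \emph{level} of a vector $v$ is the least integer $i\ge0$ with $\|v\|_1\le\mu2^i$, and its \emph{weight} is $w(v)=\mu2^i$. Rounding each coordinate of $v$ toward zero to the grid $\Lambda_i$ gives $\hat v$. The \emph{type} of $v$ is the pair $(i,\hat v)$.
\end{defn}
There are at most $(2/\delta+1)^r$ types per level, and
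\begin{equation}\label{eq:round}
\|\hat v\|_1\le\|v\|_1\le w(v)\le\mu+2\|v\|_1,\qquad \|v-\hat v\|_1\le r\delta\,w(v).
\end{equation}
A \emph{pack} is a set of items treated as one item, whose vector is the sum of theirs.

\begin{lemma}\label{lem:glue}
In time $O(n\log n)$ we can form disjoint packs and find an integer $K$, with $2\le K\le k$ and $K=O(\delta^{-r-2}\log k)$, such that:
\begin{itemize}
\item[(a)] any $K$ packs contain at most $k$ items in total;
\item[(b)] there exist $m$ disjoint sets of at most $K$ packs, each of mass at most $3$ and load at least $\OPT-O(\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Round with unit $1/k$. There are at most $D=(2/\delta+1)^r(\lceil\log k\rceil+1)$ types. Let $K_0=D/\delta^2$. If $k\le2K_0$, take $K=k$ and let each item be a pack. The cores then satisfy (b).

Otherwise let $P=\lfloor k/K_0\rfloor$ and $K=\lfloor k/P\rfloor$, so that $K_0\le K\le2K_0$. Split the items of each type $\tau$, of weight $w_\tau$, into as many packs as possible of exactly
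\[
p_\tau=\min\bigl(P,\lceil\delta/(Dw_\tau)\rceil\bigr)
\]
items. This can be done by sorting the types, and (a) holds since $KP\le k$.

Suppose a core has $c_\tau$ items of type $\tau$. Then $\sum_\tau c_\tau\le k$, and $\sum_\tau c_\tau w_\tau\le3$ by \eqref{eq:round}. Replace the core by $\lfloor c_\tau/p_\tau\rfloor$ packs of each type $\tau$. There are enough packs to do this for all cores at once. The new set has mass at most $3$. Taking floors changes the sum of the rounded item vectors by at most $\sum_\tau(p_\tau-1)w_\tau\le\delta$ in $\ell_1$ norm. So the true sum changes by at most $(6r+1)\delta$. The number of packs is at most
\[
\sum_\tau\frac{c_\tau}{p_\tau}\le\frac kP+\frac{3D}{\delta}\le K+1+3\delta K\le(1+4\delta)K.
\]
Drop packs of smallest mass until at most $K$ remain. This removes at most a $4\delta$ fraction of the packs, and hence mass at most $12\delta$. This proves (b).
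\end{proof}

From now on, the \emph{items} are the packs together with $mK$ dummies with vector zero. Their inner products are nonnegative, so Observation \ref{obs:load} still applies. Pad the sets in (b) with dummies to exactly $K$ items, and call them \emph{witnesses}.

\subsection{Building Groups from Blocks}
Round the items again, now with unit $\mu=6(2^r+2)/K$. Let $L=\lfloor\log K\rfloor+1$, so that $K<2^L\le2K$. Items of mass above $3$ lie in no witness and are ignored. All others have level below $L$.

\begin{defn}\textbf{(Blocks and Chains)}
Blocks and chains are sets of items that carry a \emph{height} $i$ and a \emph{label} in $\Lambda_i$. They are built from disjoint inputs by the following rules.
\begin{itemize}
\item[(R0)] The empty set is a chain of height $0$ with label $0$.
\item[(R1)] A chain of height $i<L$ and between $0$ and $2^r$ blocks of height $i$ form a chain of height $i+1$, provided that their total number of items is congruent to $-1$ or to $K$ modulo $2^{i+1}$. Its label is the sum of the labels, rounded toward zero to $\Lambda_{i+1}$.
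\item[(R2)] An item $v$ of level $i$ and a chain of height $i$ with $2^i-1$ items form a block of height $i$. Its label is $\hat v$ plus the label of the chain.
\item[(R3)] Two blocks of height $i<L-1$ whose labels add up to a point of $\Lambda_{i+1}$ form a block of height $i+1$ with that label.
\end{itemize}
A rule may be applied only if the new set $S$ and its label $z$ satisfy $\|z\|_1\le2\mu|S|$. A chain is \emph{complete} if it has height $L$ and exactly $K$ items.
\end{defn}

The \emph{kind} of a block or chain records which of the two it is, its height, its number of items and its label. A block of height $i$ has exactly $2^i$ items. A chain of height $i$ has fewer than $2^{r+i}$ items, and the congruence leaves at most $2^{r+1}$ possible numbers. The bound on $\|z\|_1$ leaves $O(\delta^{-r})$ labels per height. So there are only $O(\delta^{-r}\log K)$ kinds.

\begin{claim}\label{cl:build}
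Every witness can be built as a complete chain by $O(KL)$ applications of the rules.
\end{claim}
\begin{proof}
By (R0) and (R2), an item of level $0$ forms a block of height $0$. Call a block \emph{pure} if it is built from such blocks by (R3) alone. A pure block $B$ has a label of norm at most $\mu|B|$.

Since $\Lambda_i/\Lambda_{i+1}\cong(\mathbb Z/2)^r$, among any $2^r+1$ blocks of height $i<L-1$ there are two that can be merged. Thus $N_i$ blocks of height $i$ yield $N_{i+1}\ge(N_i-2^r)/2$ blocks of height $i+1$, and so $N_h+2^r\ge(N_0+2^r)/2^h$. In particular, for $h<L$,
\begin{equation}\label{eq:pure}
\text{any $(2^r+1)2^h$ items of level $0$ contain a pure block of height $h$.}
\end{equation}

Fix a witness, and call its items of positive level \emph{large}. Let $Y$ be the sum of $2^i$ over the large items, where $i$ is the level of the item. A large item of level $i$ has mass above $\mu2^{i-1}$, so $Y\le6/\mu=K/(2^r+2)$.

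For each large item, of level $i$ say, extract from the witness one pure block of each height $0,\dots,i-1$. The large items and all these blocks use $Y$ items in total. So at least $K-Y\ge(2^r+1)Y$ items of level $0$ are unused at every moment, and \eqref{eq:pure} makes each extraction possible. By (R0) and (R1), the $i$ blocks form a chain of height $i$, which has $2^h-1$ items at each height $h$ along the way. Rule (R2) joins this chain to the large item. The new label has norm at most $\mu2^i+\mu(2^i-1)$, which is allowed.

Turn the unused items into blocks of height $0$, and apply (R3) to all the blocks for as long as possible. At most $2^r$ blocks of each height remain. (At height $L-1$ there is at most one, since $2^L>K$.) Starting from an empty chain, add them by (R1) in order of height. The blocks of height at most $i$ hold a number of items congruent to $K$ modulo $2^{i+1}$, as required. Both (R1) and (R3) preserve the bound on labels, so the result is a complete chain. We used at most $K+1$ empty chains, each followed by at most $L$ applications of (R1), and at most $K$ applications each of (R2) and (R3).
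\end{proof}

\begin{claim}\label{cl:error}
However a complete chain $S$ is built, its label $z$ satisfies $\|z-v(S)\|_1\le O(\delta)(1+a(S))$.
\end{claim}
\begin{proof}
The difference $z-v(S)$ is the sum of the rounding errors of the items and of the applications of (R1). An item $v$ contributes at most $r\delta w(v)$. A sequence of applications of (R1) that leads from an empty chain to height $i$ contributes at most $r\delta\mu(2+4+\dots+2^i)\le2r\delta\mu2^i$. One maximal such sequence ends in $S$. Every other one ends in an application of (R2), to its own item of weight $\mu2^i$. By \eqref{eq:round}, the total is at most
\[
3r\delta\sum_{j\in S}w(v_j)+2r\delta\mu2^L\le r\delta\bigl(7\mu K+6a(S)\bigr),
\]
and $\mu K=6(2^r+2)$ is a constant.
\end{proof}

\subsection{Selecting the Groups}
The \emph{candidate thresholds} are the Euclidean norms of the $O(\delta^{-r})$ possible labels of a complete chain. For a candidate $\theta$, the program $\mathrm{IP}(\theta)$ has nonnegative integer variables that count
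\begin{itemize}
\item the applications of each rule, for each permitted choice of input kinds and item type;
\item the discarded items of each type;
\item the accepted complete chains of each kind whose label $z$ has $\|z\|_2\ge\theta$.
\end{itemize}
For each item type, an equation says that all available items are used or discarded. For each kind, an equation says that the number produced equals the number used or accepted. A last equation says that $m$ chains are accepted. There are $d=O(\delta^{-r}\log K)$ equations, and each column has $\ell_1$ norm at most $2^r+2$. We also bound the sum of the variables by a number $X=O(n\log n)$, large enough to build and accept all witnesses as in Claim \ref{cl:build} and to discard the other items.

The next lemma is a case of the method of Jansen and Rohwedder \cite{JR}. We include its short proof.

\begin{lemma}\label{lem:ip}
Let $M$ be an integer matrix with $d$ rows and distinct columns of $\ell_1$ norm $O(1)$. Given $b\in\mathbb Z^d$ and an integer $X\ge2$, in time $2^{O(d)}\log X$ we can find an integer vector $x\ge0$ with $Mx=b$ and $\|x\|_1\le X$, or report that none exists.
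\end{lemma}
\begin{proof}
Add a zero column, and then a row of ones with right-hand side $X$. We keep the names $M$, $b$ and $d$. Let $\Delta=O(1)$ bound the column norms, and call a vector \emph{reachable} if it is a sum of columns, with repetitions allowed. An $\ell_1$ ball of radius $O(d)$ contains $2^{O(d)}$ integer points. Let $B_i$ be the set of reachable vectors within $\ell_1$ distance $d\Delta$ of $b/2^i$.

Suppose $y=c_1+\dots+c_N\in B_i$, where the $c_j$ are columns. A vertex of the nonempty polytope $\{\xi\in[0,1]^N:\sum_j\xi_jc_j=y/2\}$ has at most $d$ fractional coordinates. Rounding them to nearest integers splits $y$ into two reachable vectors, each within $d\Delta/2$ of $y/2$. Both lie in $B_{i+1}$. So $B_i$ can be computed from the pairwise sums of $B_{i+1}$.

For $I=\lceil\log X\rceil$, the added row shows that each member of $B_I$ is a sum of at most $d\Delta+1$ columns. All such sums lie in a ball of radius $O(d)$, and they can be listed by adding one column at a time. Compute $B_I,\dots,B_0$, storing one representation of each vector, and test whether $b\in B_0$.
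\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Claim \ref{cl:build}, the witnesses give $m$ disjoint complete chains. Their masses are at most $3$, so by Claim \ref{cl:error} their labels have Euclidean norm at least $\OPT-O(\delta)$. Hence the algorithm solves $\mathrm{IP}(\theta)$ for some $\theta\ge\OPT-O(\delta)$.

Any solution can be carried out on the actual items. For $i=0,\dots,L$, first build the chains of height $i$ and then the blocks of height $i$. Each step uses only items and kinds whose production is finished, so the equations guarantee that its inputs are available. With linked lists this takes time $O(X)$. We obtain $m$ disjoint complete chains. By Claim \ref{cl:error} and Observation \ref{obs:load}, each of them satisfies
\[
\ell(S)\ge\theta-O(\delta)\bigl(1+r\,\ell(S)\bigr).
\]
Together with \eqref{eq:norm}, this gives $\ell(S)\ge(1-O(\delta))\OPT$, which is at least $(1-\eps/2)\OPT$ when $C$ is large enough. By Lemma \ref{lem:glue}(a), each chain contains at most $k$ original items. Filling the groups with the unused items lowers no load. The MoA value is therefore at least $(1-\eps/2)^2\ge1-\eps$ times the optimum.

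By Lemma \ref{lem:ip}, the running time is $T\log n+O(n\log n)$ with $T=2^{O(\eps^{-r}\log K)}$, and $T\log n\le T^2+\log^2n$. Recall that $K\le k$ and $K=O(\eps^{-r-2}\log n)$. If $\log n\le\eps^{-2r}$, then $\log K=O(\log\kappa)$. Otherwise $\eps^{-r}\log K=O(\sqrt{\log n}\,\log\log n)$, and so $T^2=O(n)$. The stated bound holds in both cases.
\end{proof}

\noindent\textbf{Remark:} For scores and any fixed group size, the running time is $2^{O(1/\eps)}+O(n\log n)$. For unrestricted $k$, the exponent has the same order as in the makespan scheme of \cite{Jan}, where there is no size restriction.

\section{Conclusions}
Score based MoA admits an efficient approximation scheme for every group size, and so does its extension to a fixed number of features. For scores, the best possible exponent is $(1/\eps)^{1\pm o(1)}$ under ETH, and the worst case ratio of \textsc{Greedy} over all group sizes is $1-1/e$.

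We have not closed the remaining factor $(1/\eps)^{o(1)}$ in the exponent, and we have no matching lower bound for $r\ge2$. The exact ratio of \textsc{Greedy} for each fixed $k\ge4$ is also left open.

\begin{thebibliography}{99}
\small
\bibitem{AAWY} N. Alon, Y. Azar, G. J. Woeginger, and T. Yadid. Approximation schemes for scheduling on parallel machines. \emph{J. Scheduling}, 1, 1998.
\bibitem{BOVZ} N. Bansal, T. Oosterwijk, T. Vredeveld, and R. van der Zwaan. Approximating vector scheduling: almost matching upper and lower bounds. \emph{Algorithmica}, 76, 2016.
\bibitem{Beh} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.
\bibitem{Ben} V. E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{BDJR} S. Berndt, M. A. Deppert, K. Jansen, and L. Rohwedder. Load balancing: the long road from theory to practice. In \emph{ALENEX}, 2022.
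\bibitem{CJLZ} L. Chen, K. Jansen, W. Luo, and G. Zhang. An efficient PTAS for parallel machine scheduling with capacity constraints. In \emph{COCOA}, 2016.
\bibitem{CJZ} L. Chen, K. Jansen, and G. Zhang. On the optimality of approximation schemes for the classical scheduling problem. In \emph{SODA}, 2014.
\bibitem{CHL} S. P. Chen, Y. He, and G. Lin. 3-partitioning problems for maximizing the minimum load. \emph{J. Comb. Optim.}, 6, 2002.
\bibitem{DFL} B. L. Deuermeyer, D. K. Friesen, and M. A. Langston. Scheduling to maximize the minimum processor finish time in a multiprocessor system. \emph{SIAM J. Algebraic Discrete Methods}, 3, 1982.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{He} Y. He, Z. Tan, J. Zhu, and E. Yao. $k$-partitioning problems for maximizing the minimum load. \emph{Comput. Math. Appl.}, 46, 2003.
\bibitem{HH} H. Hummel and M. L. Hetland. Maximin shares under cardinality constraints. arXiv:2106.07300.
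\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
\bibitem{Jan} K. Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.
\bibitem{JR} K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem{KI} H. Kinoshita and A. Igarashi. Maximin shares with lower quotas. arXiv:2602.08966, 2026.
\bibitem{LL} W. Li and J. Li. Approximation algorithms for $k$-partitioning problems with partition matroid constraint. \emph{Optim. Lett.}, 8, 2014.
\bibitem{RMT} A. Rajkumar, K. Mukherjee, and T. Tulabandhula. Learning to partition using score based compatibilities. arXiv:1703.07807, 2017.
\bibitem{Sch} T. J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem{Woe} G. J. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. \emph{Oper. Res. Lett.}, 20, 1997.
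\end{thebibliography}
\end{document}
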